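# How Much Is a Collusion Classifier Worth? Near-Tight Welfare Bounds for Large Uniform-Price Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

Kudva, Dowling and Aswani use a classifier to defend a uniform-price auction against a bidding ring, and they recommend tolerating false negatives over false positives. We determine, up to logarithmic factors, how much welfare such a classifier can save. There are $m$ bidders with i.i.d. values from a known positive Lipschitz density on $[0,1]$, supply is proportional to $m$, and one ring makes side payments. With at most $a$ false positives and $b$ false negatives, the optimal worst-case welfare loss $L^*$ satisfies
$$1+L^*=\widetilde\Theta\Big(1+\max_c\ \min\Big\{\frac{c^3}{m^2},\ \frac{a+b^2}{c},\ \frac mc\Big\}\Big),$$
where $c$ ranges over the ring sizes compatible with the labels. Without a classifier, the optimal loss is $\Theta(m^{1/4}\log^{3/4}m)$. The lower bounds concern individually rational uniform-price mechanisms with arbitrary messages. They cover all truthful mechanisms when the ring cannot see other bids, and all mechanisms that ration evenly within each label when it can. A truthful auction attains the upper bounds in both cases. In this model the recommended asymmetry is reversed: false negatives enter the loss quadratically and false positives only linearly.

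## 1 Introduction

A bidding ring can lower the price in a multi-unit Vickrey-Clarke-Groves (VCG) auction by withholding demand. A posted price removes this incentive, but it cannot adjust to the realized demand. Kudva, Dowling and Aswani (2025) combine the two formats in their Conditional-Posted Price (C-PoP) mechanism. A classifier flags suspected colluders, the unflagged bids determine a single price, and flagged bidders may buy what remains. Their guarantees compare C-PoP under manipulation with C-PoP under truthful bidding, and lead them to prefer false negatives to false positives.

This leaves open how close a uniform-price mechanism can come to the efficient allocation, and which errors matter once the mechanism is chosen optimally. We answer both questions for large i.i.d. markets. The main result is a lower bound. A ring can hide withheld demand in the sampling noise of other bidders, and under a single price the resulting profit forces a misallocation.

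### 1.1 Mechanism Design with Side Information

Predictions in mechanism design often concern bidders' types (e.g., Balcan, Prasad and Sandholm, 2023). The closest work to ours is Kudva et al. (2025), whose predictions concern membership in a ring. We take their model, along with their idea of pricing from the unflagged bids and a forecast of flagged demand. They do not prove limits that apply to other mechanisms, and we know of no earlier such limit in terms of classification errors.

### 1.2 Collusion-Resistant Mechanisms

Requiring every coalition to bid truthfully essentially forces posted prices (Goldberg and Hartline, 2005). Chen and Micali (2012) and Deckelbaum and Micali (2017) recover full efficiency in multi-unit auctions by enlarging the message space, without knowing who colludes. Their mechanisms need not charge a single price. Our lower bounds also allow arbitrary messages, and they do not ask the ring to be truthful. Reserve prices are a classical response to rings (Graham and Marshall, 1987; McAfee and McMillan, 1992).

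### 1.3 Demand Reduction and Large Markets

A ring acts as one multi-unit bidder and so reduces its demand (Ausubel et al., 2014; Baisa and Burkett, 2018). Markakis and Telelis (2012) prove an essentially tight $1-1/e$ welfare guarantee for undominated pure equilibria of the uniform-price auction. Břeský (2009) observes that a reserve can improve its efficiency, and Babaioff et al. (2021) use one to secure half of the optimal welfare in the presence of resale. Ranking mechanisms by their worst-case rate of convergence to efficiency follows Satterthwaite and Williams (2002), whose traders act individually. Our lower bound combines Myerson's (1981) payment identity with a change of measure in the style of Le Cam's two-point method.

### 1.4 Contributions and Outline

Section 2 states the model and the two settings in which the lower bounds hold.

Section 3 gives a lower bound for every flagged set and every pair of error budgets. It also shows that C-PoP can lose $\Omega(\sqrt m)$ through false positives and $\Omega(m)$ through false negatives.

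Section 4 introduces the Forecast-Reserve (FoR) auction, which matches the lower bound up to logarithmic factors. Against a ring that sees the other bids, as in Kudva et al., it does so without knowing the error budgets and loses $O(m^{1/4}\log^{3/4}m)$ under any labels.

Section 5 draws the consequences for classifier design. Perfect recall and 50% precision suffice for a loss of $O(\log m)$. By contrast, a classifier with perfect precision that misses an $m^{-1/4}$ fraction of the ring can be no better than having no classifier, up to logarithms.

Proofs are in the Supplementary Materials.

## 2 Auction and Bidder Model

A set $M$ of $m$ unit-demand bidders competes for $r=\lfloor\rho m\rfloor$ identical items, where $\rho\in(0,1)$ is fixed. The following assumption holds throughout.

**Assumption 2.1.** The values $v_i$ are i.i.d. from a known distribution $F$ on $[0,1]$, whose density $f$ is Lipschitz and strictly positive on $[0,1]$.

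All results are for sufficiently large $m$. Constants in $\lesssim$, $\gtrsim$, $O$, $\Omega$ and $\Theta$ depend only on $F$ and $\rho$.

There is one ring $C\subseteq M$, of size $c\ge0$, and $N=M\setminus C$ is the set of non-colluders. The classifier publicly flags a set $H$ of size $h$. Both sets are fixed before the values are drawn.

**Definition 2.1 (Compatible Rings).** Given integers $0\le a\le h$ and $0\le b\le m-h$, a ring $C$ is *compatible* if $|H\setminus C|\le a$ and $|C\setminus H|\le b$. Thus $a$ bounds the false positives and $b$ bounds the false negatives. Having no classifier corresponds to $a=h$ and $b=m-h$.

**Definition 2.2 (Uniform-Price Mechanism).** Each bidder sends a message from an arbitrary set, which contains a designated truthful message for each value. The mechanism, which may be randomized, selects at most $r$ winners and a price $p\in[0,1]$. Each winner receives one item and pays $p$, and losers pay nothing. We require individual rationality: a truthful bidder never wins at a price above their value. The mechanism may depend on $F,H,a,b$.

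**Definition 2.3 (Bidder Behavior).** Non-colluders are truthful. If the ring wins $q$ items, it gives them to its $q$ highest-value members and earns $\sum_{j\le q}(v_j^C-p)$, where $v_j^C$ is its $j$-th highest value. An *uninformed* ring sees only its own values. An *informed* ring also sees the values reported by the non-colluders. A ring strategy is *optimal* if it maximizes expected utility, and *near-optimal* if it is within $1/m$ of the supremum.

**Definition 2.4 (Welfare Loss).** The *loss* is the expected difference between the sum of the $r$ highest values and the sum of the values of the final holders of items.

A mechanism is dominant-strategy incentive-compatible (DSIC) if, for any fixed messages of the others, the truthful message maximizes an individual bidder's expected utility. It is *even-handed* if, conditional on the messages and the price $p$, any two bidders with the same label who truthfully report values above $p$ win with equal probability. VCG, Posted Price and C-PoP are all even-handed.

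Our lower bounds hold in each of two settings:

- **Setting U.** The ring is uninformed, and the uniform-price mechanism is DSIC.
- **Setting I.** The ring is informed, and the uniform-price mechanism is even-handed.

Setting I uses the collusion model of Kudva et al. Setting U also constrains any DSIC mechanism that must perform well whether or not the ring is informed.

We write $\pi$ for the $(r+1)$-th highest value, which is the VCG price without collusion.

## 3 Unavoidable Loss from Collusion

### 3.1 Efficiency Determines the Price

The first result shows that a nearly efficient mechanism has little freedom in its choice of price.

**Proposition 3.1 (Price Tracking).** In either setting, suppose a ring of size $c\le r/2$ uses any strategy, and let $L$ be the resulting loss. Then
$$m\,\mathbb E|p-\pi|\lesssim L+\sqrt{cL}+\log m .$$

We use this bound twice. It forces the price to fall when a ring imitates a market with low demand. It also prevents the mechanism from giving the ring the same profit through a more efficient outcome.

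### 3.2 Lower Bounds

Let $Q=\min\{a+b^2,m\}$ and define
$$\Psi(h,a,b)=\max_{\max\{1,h-a\}\le c\le h+b}\ \min\Big\{\frac{c^3}{m^2},\frac Qc\Big\},$$
where $c$ is an integer and an empty maximum is zero.

**Theorem 3.2 (Lower Bound with a Classifier).** Fix a mechanism in either setting and a near-optimal strategy for each compatible ring. If $\Psi(h,a,b)\ge\log m$, then some compatible ring causes a loss of $\Omega(\Psi(h,a,b)/\log m)$.

**Theorem 3.3 (Lower Bound without a Classifier).** Fix a mechanism in either setting and a near-optimal strategy for each ring $C\subseteq M$. Then some ring causes a loss of $\Omega(m^{1/4}\log^{3/4}m)$.

**Remark 3.4.** The intuition for $\Psi$ is as follows. Withholding $d$ bids lowers the price by about $d/m$. This saves the ring about $cd/m$ and destroys about $d^2/c$ of surplus. The ring therefore wants $d\approx c^2/m$, which gives a loss of $c^3/m^2$. However, it can conceal only about $\sqrt a$ withheld bids among the false positives, and $b$ more through its unflagged members. It can never conceal much more than $\sqrt m$. Hence $d^2$ is at most about $Q$.

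### 3.3 C-PoP with Misclassified Bidders

The same tools show that C-PoP can be polynomially far from these limits.

**Proposition 3.5.** If $H=M$ and $C=\emptyset$, then C-PoP loses $\Omega(\sqrt m)$. If $H=\emptyset$ and a ring of size $\lfloor r/2\rfloor$ bids near-optimally, then C-PoP with its welfare objective loses $\Omega(m)$.

## 4 FoR Mechanism

### 4.1 Mechanism Design

C-PoP sets its price without the flagged bids, so it must ration them by lottery. FoR lets flagged bids raise the price but limits how far their absence can lower it.

Fix an allowance $\beta\ge0$. Define a price floor $p_0$ and a conservative forecast $g$ of flagged demand by
$$m(1-F(p_0))=r+1+\sqrt{2m\log m},\qquad g(s)=h(1-F(s))-\sqrt{2h\log m}-\beta .$$
A set $W$ of bidders is *feasible at price $s$* if
$$|W|\le r\qquad\text{and}\qquad |W\setminus H|+g(s)\le r. \tag{1}$$
Feasibility is preserved by removing bidders and by raising $s$.

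**Algorithm 1 (FoR Mechanism).**

1. Each bidder submits a bid $y_i\in[0,1]$ and a Borel set $Y_i$ of *standby prices*. The truthful message is $(v_i,\emptyset)$.
2. **Phase 1.** Let $B(s)=\{i:y_i>s\}$. Set $p$ to the least $s\in[p_0,1]$ at which $B(s)$ is feasible, and set $W=B(p)$.
3. **Phase 2.** In a fixed order, add each $i\notin W$ with $p\in Y_i$ to $W$, provided $W$ remains feasible at $p$.
4. Each bidder in $W$ receives an item at price $p$.

The least price exists because $B$ is right-continuous, $g$ is continuous, and $B(1)=\emptyset$ is feasible at $1$. Phase 2 lets an uninformed ring buy items that its own bid shading would leave unsold. When $H=\emptyset$, FoR is VCG with reserve $p_0$, followed by a sale of the leftovers.

### 4.2 Truthfulness

**Proposition 4.1.** FoR is a uniform-price mechanism that is both DSIC and even-handed. Every ring, informed or uninformed, has an optimal strategy.

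### 4.3 FoR with Misclassified Bidders

**Theorem 4.2 (Welfare Guarantee).** Let a compatible ring of size $c\ge1$ use any optimal strategy in FoR. Suppose that the ring is informed or that $\beta\ge b$. Then the loss is
$$O\Big(\log m+\min\Big\{\frac{c^3}{m^2},\ \frac{a\log m+(b+\beta)^2}{c},\ \frac{m\log m}{c}\Big\}\Big).$$
Compared with VCG without collusion, the expected total value received by non-colluders is lower by at most $O(\log m)$, and expected revenue is lower by at most $O(\sqrt{m\log m})$. If $C=\emptyset$, the loss is $O(m^{-3})$.

Against an informed ring, the single choice $\beta=0$ works for all $a$ and $b$ at once. Against an uninformed ring, we take $\beta=b$.

## 5 False Positives versus False Negatives

Fix either setting. Let $L^*(h,a,b)$ be the infimum, over mechanisms in which optimal ring strategies exist, of the worst loss over compatible rings and their optimal strategies.

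**Corollary 5.1 (Optimal Loss).** For all $h,a,b$,
$$\frac{1+\Psi(h,a,b)}{\log m}\ \lesssim\ 1+L^*(h,a,b)\ \lesssim\ \big(1+\Psi(h,a,b)\big)\log m .$$
Moreover:

1. Without a classifier, $L^*=\Theta(m^{1/4}\log^{3/4}m)$.
2. If $b=0$ and $a\le h/2$, then $L^*=O(\log m)$.
3. If $a=0$, $h=\lceil m^{3/4}\rceil$ and $b=\lceil\sqrt m\rceil$, then $L^*=\Omega(m^{1/4}/\log m)$.
4. If $a,b\le m/4$, then $\max_h\Psi(h,a,b)=\Theta\big(\min\{a+b^2,m\}^{3/4}/\sqrt m\big)$.

Part 4 gives an exchange rate between the two errors. In the worst case over flagged sets, and up to logarithms, $b$ false negatives cost as much as $b^2$ false positives. The reason is that false positives bid independently, so their demand averages out, whereas false negatives move together.

This does not contradict the inequalities of Kudva et al. Their benchmark is C-PoP itself, run on a market from which the false negatives have been deleted. Corollary 5.1 shows that their design principle does not carry over to the total welfare of optimal mechanisms in large markets.

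## 6 Conclusion

For large markets with a known smooth prior and one ring, we characterized the welfare loss of uniform-price auctions in Settings U and I. The bounds match up to logarithmic factors for every error budget, and up to constants when there is no classifier. The remaining logarithmic gaps are open, as are the cases of several rings and of an unknown prior.

# Supplementary Materials

## A Additional Results

Values are distinct almost surely, so we ignore ties among them. For $T\subseteq M$, let $n_T(I)$ be the number of values of $T$ in an interval $I$, and let $D_T(s)=n_T((s,1])$.

### A.1 Loss and Gain

Let $x_i^*=\mathbf 1\{v_i>\pi\}$, and let $x_i$ indicate that $i$ finally holds an item. Let $u$ be the number of unsold items. Put
$$q=\sum_{i\in C}x_i,\qquad q^*=\sum_{i\in C}x_i^*,\qquad S_T=\sum_{i\in T}|v_i-\pi|\,|x_i-x_i^*|.$$
Since $(v_i-\pi)(x_i^*-x_i)\ge0$ for every $i$, the realized loss is
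$$\ell=S_N+S_C+\pi u. \tag{2}$$
The ring's utility equals $\sum_{i\in C}(v_i-\pi)_++G$, where its *gain* is
$$G=(\pi-p)q-S_C. \tag{3}$$
The first term does not depend on the strategy, so the ring maximizes $\mathbb EG$. All these quantities are $O(m)$. Events of probability $O(m^{-4})$ therefore affect their expectations by $O(m^{-3})$.

### A.2 Concentration

Let $\bar p=F^{-1}(1-\rho)$ and $\zeta=\min\{\bar p,1-\bar p\}/4$. Call a value *high* if it exceeds $\bar p+2\zeta$. Hoeffding's inequality shows that, with probability at least $1-m^{-4}$,
$$|\pi-\bar p|\le\zeta. \tag{4}$$
Under (4), $\pi\ge\zeta$ and every high value exceeds $\pi+\zeta$.

**Lemma A.1.** There are constants $\kappa_0,K_0>0$ such that each fixed $T\subseteq M$ satisfies the following with probability at least $1-m^{-4}$. For all intervals $I\subseteq[0,1]$,
$$\kappa_0|T||I|-K_0\log m\le n_T(I)\le K_0\big(|T||I|+\log m\big).$$
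We then call $T$ *regular*.

*Proof.* A binomial variable $X$ with mean $\mu$ has $\mathbb E2^X\le e^\mu$ and $\mathbb E2^{-X}\le e^{-\mu/2}$. So each of the events $X\ge2\mu+t$ and $X\le\mu/2-t$ has probability at most $2^{-t}$. Take $t=7\log_2m$ and a union bound over the at most $m^2$ intervals whose endpoints are multiples of $1/m$. Rounding any other interval inward or outward to this grid changes its expected count by at most $2\max f$. ∎

**Lemma A.2.** If $C$ is nonempty and regular, then $j=|q-q^*|$ satisfies
$$S_C\lesssim \frac{j(j+\log m)}{c},\qquad j\lesssim\sqrt{cS_C}+\log m .$$

*Proof.* Assume $j\ge1$. The members with $x_i\ne x_i^*$ are the $j$ members nearest to $\pi$ on one side of it. If the farthest is at distance $t$, regularity gives $ct\lesssim j+\log m$. Since $S_C\le jt$, the first bound follows.

For any $t>0$, at most $O(ct+\log m)$ members lie within $t$ of $\pi$. At most $S_C/t$ misallocated members lie farther away. Optimizing over $t$ gives the second bound. ∎

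### A.3 Concealed Demand Reduction

Both lower bounds follow from the next lemma. Its proof uses Proposition 3.1, which is proved independently in Section B.1. By (3) and that proposition, a strategy with loss at most $L$, used by a ring of size $c\le r/2$, has
$$\mathbb EG\le c\,\mathbb E|p-\pi|\lesssim\frac cm\big(L+\sqrt{cL}+\log m\big). \tag{5}$$

**Lemma A.3.** There are constants $A\ge1$ and $\eta\in(0,1]$ with the following property in either setting. Let $C_0,P\subseteq M$ be disjoint, and let $\nu=|P|$. Let $d$, $k$ and $\bar c=|C_0|+k$ be real numbers with
$$m^{1/4}\le d\le k\le\nu,\qquad \sqrt{Adm}\le\bar c\le r/4.$$
Assume one of the following:

- (i) $d^2\le\nu/\log m$;
- (ii) $C_0=\emptyset$, $P=M$, $k\le m^{4/5}$ and $d\le\eta\sqrt{m\log m}$.

Suppose every ring $C_0\cup R$, with $R\subseteq P$ and $|R|\le2k$, has a near-optimal strategy with loss at most $L$. Then $L\gtrsim d^2/\bar c$.

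*Proof.* No implicit constant below depends on $A$, which is chosen last.

**The deviation.** Put each bidder of $P$ in $R$ independently with probability $k/\nu$. Put each member of $R$ in $Z$ independently with probability $d/k$. Let $\theta=\bar p-2\zeta$. For $i\in Z$, draw a fresh value $w_i$ from $F$ conditioned on $[0,\theta]$. For $i\notin Z$, set $w_i=v_i$.

The ring $C=C_0\cup R$ simulates a *reference market*, in which the values are $w$ and only $C_0$ colludes. Members of $R$ send the truthful messages for $w_i$. Members of $C_0$ follow the given strategy of the ring $C_0$ at the profile $w$. In either setting, $C$ has the information needed to do this.

Let $\pi',x_i',x_i'^*,S_T',\ell'$ be the quantities of Section A.1 in the reference market. The price $p$ is the same in both markets, and $C$ wins $q=\sum_{i\in C}x_i'$ items.

**The gain from deviating.** With probability $1-O(m^{-4})$, all of the following hold:

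- $k/2\le|R|\le2k$ and $d/2\le|Z|\le2d$;
- the sets $M,C,Z$ are regular under $v$;
- inequality (4).

We work on this event, where $\bar c/2\le|C|\le2\bar c$. Counting high values gives $q^*\gtrsim\bar c$ and $z:=D_Z(\pi)\gtrsim d$.

The interval $(\theta,\pi]$ contains $\Omega(m)$ values, while $|Z|=o(m)$. Hence the top $r+1$ coordinates of $w$ are the top $r+1$ values of $M\setminus Z$. That set has $r-z$ values above $\pi$ and $r$ values above $\pi'$, so it has exactly $z$ values in $(\pi',\pi]$. Regularity of $M$ gives
$$\pi-\pi'\ge\kappa d/m$$
for a constant $\kappa>0$. The same count shows that $q'=\sum_{i\in C}x_i'^*$ lies in $[q^*-z,q^*]$.

For any $t>0$, split the members of $C$ with $x_i'\ne x_i'^*$ into those in $Z$, the others within $t$ of $\pi'$, and the rest. This gives
$$|q-q'|\le|Z|+O(\bar ct+\log m)+S_C'/t .$$
Optimizing over $t$, we get $j:=|q-q^*|\lesssim d+\sqrt{\bar cS_C'}$. By Lemma A.2 and $\bar c\le m$, both $S_C$ and $dj/m$ are $O(d^2/\bar c+S_C')$. Also,
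$$(\pi-p)q\ge\frac{\kappa d}{m}(q^*-j)-2\bar c\,|p-\pi'|.$$
Substituting in (3) and taking expectations gives, for a constant $\kappa'>0$,
$$\mathbb EG\ge\kappa'\frac{\bar cd}{m}-O\Big(\frac{d^2}{\bar c}+\mathbb ES_C'+\bar c\,\mathbb E|p-\pi'|\Big). \tag{6}$$

**Change of measure.** After averaging over $R$ and $Z$, the coordinates of $w$ are independent. Outside $P$ they have density $f$. In $P$ they have density $(1+\varepsilon\xi)f$, where
$$\varepsilon=\frac d\nu,\qquad \xi(t)=\frac{\mathbf 1\{t\le\theta\}}{F(\theta)}-1.$$
The log-likelihood ratio of this law to $F^m$ is at most $\varepsilon\sum_{i\in P}\xi(w_i)$. Each $\xi(w_i)$ is bounded and has mean $O(\varepsilon)$. By Hoeffding's inequality, with probability at least $1-m^{-4}$ under the law of $w$, the likelihood ratio is at most a number $\Lambda$ with
$$\log\Lambda=O\Big(\frac{d^2}{\nu}+d\sqrt{\frac{\log m}{\nu}}\Big).$$
In case (i), $\Lambda=O(1)$. In case (ii), we choose $\eta$ small enough that $\Lambda\le m^{1/5}$.

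When its values have law $F^m$, the reference market has loss at most $L$, and Proposition 3.1 applies to it. Therefore
$$\mathbb E\ell'\le\Lambda L+m^{-3},\qquad m\,\mathbb E|p-\pi'|\lesssim\Lambda\big(L+\sqrt{|C_0|L}+\log m\big).$$

In case (i), we simply use $S_C'\le\ell'$.

In case (ii), the ring bears only a small share of $\ell'$. The joint density of $w_i$ and the event $i\in R$ is at most $(k/m)f/F(\theta)$, and the density of $w_i$ is at least $f/2$. So $\mathbb P(i\in R\mid w)\lesssim k/m$. Given $w$, the outcome of the reference market is independent of $R$. Hence $\mathbb ES_C'\lesssim(k/m)\mathbb E\ell'$. In this case we also have $\Lambda k/m=\Lambda\bar c/m\le1$.

In both cases,
$$\mathbb ES_C'+\bar c\,\mathbb E|p-\pi'|\lesssim L+\frac{\bar c}{m}\big(\sqrt{\bar cL}+m^{1/5}\log m\big). \tag{7}$$

**Comparison with the given strategies.** For each $R$ with $|R|\le2k$, the deviation beats the given strategy of $C_0\cup R$ by at most $1/m$ in expectation. Such a ring has size at most $2\bar c\le r/2$, and larger $R$ have total probability $O(m^{-4})$. Averaging (5) over $R$ shows that the deviation satisfies
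$$\mathbb EG\lesssim\frac{\bar c}{m}\big(L+\sqrt{\bar cL}+\log m\big). \tag{8}$$

Write $L=\lambda d^2/\bar c$. Combine (6), (7) and (8), and divide by $\bar cd/m$. Since $dm/\bar c^2\le1/A$ and $d\ge m^{1/4}$,
$$1\lesssim\frac{1+\lambda}{A}+\sqrt\lambda+m^{-1/20}\log m .$$
For a sufficiently large constant $A$ and large $m$, this forces $\lambda\gtrsim1$. ∎

### A.4 Bidding in FoR with Collusion

Suppose $\{i\in N:v_i>s\}$ is feasible at $s$. Let $J(s)$ be the largest number of ring members that can be added to it while keeping it feasible at $s$. Any ring messages that lead to price $s$ earn at most
$$V(s)=\sum_{j\le J(s)}(v_j^C-s)_+ .$$

Given any ring messages, define their *trimmed* version as follows.

- Order the members by decreasing bid. Replace the $j$-th bid by its minimum with $v_j^C$. The number of ring bids above any $s$ becomes the minimum of its old value and $D_C(s)$.
- At each price $s$, put enough other members on standby that exactly $D_C(s)$ members bid above $s$ or stand by. Choose flagged members first.

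Trimming uses only the ring's own values and bids, so an uninformed ring can perform it.

**Lemma A.4.** Let $p$ and $\tilde p$ be the prices before and after trimming. Then $\tilde p\le p$, and the trimmed messages earn $V(\tilde p)\ge V(p)$. Consequently, every optimal strategy almost surely has these two properties:

1. Its utility equals $V(p)$.
2. If $\tilde p<p$, then $D_C(\tilde p)=0$.

*Proof.* Lowering bids cannot raise the price, so $\tilde p\le p$.

We claim that the trimmed messages win $\min\{D_C(\tilde p),J(\tilde p)\}$ items. This is clear if no standby is refused, or if all $r$ items are sold. Otherwise, a standby is refused while items remain. That member must be unflagged, and the unflagged winners must exhaust the second constraint in (1). Flagged members were chosen first, so all of them bid above $\tilde p$ or stood by. Since items remain, all of them won. The ring thus holds $J(\tilde p)$ items. This proves the claim, and so the utility is $V(\tilde p)$.

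If $\tilde p<p$, then trimming changed $B(\tilde p)$. Exactly $D_C(\tilde p)$ trimmed ring bids then exceed $\tilde p$, so
$$V(\tilde p)=\sum_{i\in C}(v_i-\tilde p)_+\ge V(p),$$
with strict inequality unless $D_C(\tilde p)=0$.

Trimming therefore never lowers the ring's utility. For an optimal strategy it must leave the utility unchanged almost surely, which gives both properties. ∎

## B Missing Proofs

### B.1 Proof of Proposition 3.1

Put $\bar L=L+\sqrt{cL}+\log m$. Let $X=\sum_{i\in N}x_i$, $X^*=\sum_{i\in N}x_i^*$ and $\Delta=|X-X^*|$. Since $c\le r/2$, we have $|N|\ge m/2$ and $X^*\ge r/2$.

Pointwise bounds below are on the event that (4) holds and that $C$, $N$, $N\cap H$ and $N\setminus H$ are regular. This event has probability $1-O(m^{-4})$. Expectations are over the whole space.

We have $\Delta\le|q-q^*|+u$, and (2) gives $u\lesssim\ell$. Lemma A.2 and Jensen's inequality then give $\mathbb E\Delta\lesssim\bar L$.

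**Prices above $\pi$.** If $p>\pi$, individual rationality gives $X\le X^*-n_N((\pi,p))$. By regularity, $m(p-\pi)\lesssim\Delta+\log m$. Hence
$$m\,\mathbb E(p-\pi)_+\lesssim\bar L. \tag{9}$$

**Prices below $\pi$ in Setting U.** The virtual value $\varphi(v)=v-(1-F(v))/f(v)$ is bounded and Lipschitz. Myerson's identity states that a bidder's expected payment is $\mathbb E[\varphi(v_i)x_i]$, provided truthfulness is optimal, the other messages are independent of $v_i$, and value zero earns utility zero. These conditions hold for each $i\in N$, both in the given mechanism and in VCG without collusion. Thus
$$\mathbb E[pX]=\mathbb E\sum_{i\in N}\varphi(v_i)x_i,\qquad \mathbb E[\pi X^*]=\mathbb E\sum_{i\in N}\varphi(v_i)x_i^* .$$
Subtracting and rearranging,
$$\mathbb E[(\pi-p)X]=\mathbb E\big[(\pi-\varphi(\pi))(X-X^*)\big]+\mathbb E\sum_{i\in N}\big(\varphi(v_i)-\varphi(\pi)\big)(x_i^*-x_i).$$
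The right side is $O(\mathbb E\Delta+\mathbb ES_N)=O(\bar L)$. Together with (9), this gives $\mathbb E[(\pi-p)_+X]\lesssim\bar L$. Since $X\ge r/2-\Delta$ and $(\pi-p)_+\le1$, we conclude that $m\,\mathbb E(\pi-p)_+\lesssim\bar L$.

**Prices below $\pi$ in Setting I.** Condition on the values, the messages and a price $p<\pi$, and write $\mathbb E_0$ for the conditional expectation. Let $\Gamma$ be the number of non-colluders who have value above $p$ and lose.

For $T\in\{N\cap H,N\setminus H\}$, even-handedness gives a common losing probability $\mu_T$ to the members of $T$ with value above $p$. Set $\mu_T=0$ if there are none. By regularity, $T$ has $\Omega(|T|)-O(\log m)$ high values. Each high-value loser contributes at least $\zeta$ to $S_N$. Therefore
$$\mathbb E_0\Gamma\le\sum_T\mu_T|T|\lesssim\mathbb E_0S_N+\log m .$$
Moreover, $X\ge X^*+n_N((p,\pi])-\Gamma$. By regularity,
$$m(\pi-p)\lesssim\mathbb E_0[\Delta+S_N]+\log m.$$
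Taking expectations again gives $m\,\mathbb E(\pi-p)_+\lesssim\bar L$. ∎

### B.2 Proof of Theorem 3.2

Let $c_0$ attain the maximum defining $\Psi$, and set
$$k=d=\frac14\sqrt{\frac{c_0\Psi}{\log m}}.$$
From $\log m\le\Psi=\min\{c_0^3/m^2,Q/c_0\}$ we obtain
$$m^{2/3}\le c_0\le\frac m{\log m},\qquad \frac{m^{1/3}}4\le d\le c_0,\qquad d^2\le\frac{Q}{16\log m},\qquad dm\le\frac{c_0^2}{4\sqrt{\log m}} .$$
We now choose $C_0$ and $P$ with $c_0/3\le|C_0|\le c_0$ and $|P|\ge Q/8$.

**Case 1: $a\ge Q/4$.** Choose $P\subseteq H$ of size $\lceil a/2\rceil$. Compatible rings disjoint from $P$ exist in every size from $h-a$ to $h+b-|P|$. Let $C_0$ be one of size $\min\{c_0,h+b-|P|\}$. This size is at least $c_0/3$, because $h+b-|P|\ge(h+b)/2-1$. Adding any subset of $P$ to $C_0$ preserves compatibility.

**Case 2: $a<Q/4$.** Here $b^2\ge3Q/4$, so $b\ge4d$. Choose a compatible $C_0$ with at most $\lfloor b/2\rfloor$ unflagged members and with size $\min\{c_0,h+\lfloor b/2\rfloor\}\ge c_0/3$. Let $P=M\setminus(H\cup C_0)$. Then $|P|\ge m-c_0-a\ge m/2$. Adding at most $2d\le b/2$ bidders of $P$ to $C_0$ preserves compatibility.

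In both cases, $d^2\le|P|/\log m$ and $c_0/3\le\bar c\le2c_0$. The displayed inequalities give $\sqrt{Adm}\le\bar c\le r/4$ for large $m$. By Lemma A.3(i), some compatible ring causes a loss of $\Omega(d^2/\bar c)=\Omega(\Psi/\log m)$. ∎

### B.3 Proof of Theorem 3.3

Take $C_0=\emptyset$, $P=M$, $d=\eta\sqrt{m\log m}$ and $k=\sqrt{Adm}=\Theta(m^{3/4}\log^{1/4}m)$. The hypotheses of Lemma A.3(ii) hold for large $m$. Some ring therefore causes a loss of $\Omega(d^2/k)=\Omega(m^{1/4}\log^{3/4}m)$. ∎

### B.4 Proof of Proposition 3.5

If $H=M$, the C-PoP price is independent of the bids. The central limit theorem for sample quantiles gives $\mathbb E|p-\pi|\gtrsim m^{-1/2}$. C-PoP is even-handed, so Proposition 3.1 with $c=0$ gives $L\gtrsim\sqrt m$.

If $H=\emptyset$, C-PoP with its welfare objective coincides with VCG (Kudva et al., 2025, Proposition 4.5). Fix a small constant $\delta>0$. Let $\lfloor\delta m\rfloor$ high-value members bid zero, if there are that many, and let all other members bid truthfully.

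Suppose (4) holds and $M$ and $C$ are regular. Then there are enough high-value members, and $q^*\gtrsim m$. The price falls by $\Omega(\delta)$, and $0\le q^*-q\le\delta m$. By (3) and Lemma A.2,
$$G\ge\Omega(\delta m)-O(\delta^2m).$$
For small $\delta$, a near-optimal strategy therefore has $\mathbb EG\gtrsim m$. Inequality (5) then gives $L\gtrsim m$. ∎

### B.5 Proof of Proposition 4.1

A truthful bidder wins exactly when $v_i>p$. This gives individual rationality and even-handedness.

**Truthfulness.** Fix the messages of everyone but $i$. Let $\tau$ be the least $s\in[p_0,1]$ at which $\{i'\ne i:y_{i'}>s\}\cup\{i\}$ is feasible. If $i$ wins at price $p$ with any message, then this set for $s=p$ is contained in the feasible set of winners. Hence $p\ge\tau$.

If $v_i>\tau$, the truthful message wins at price $\tau$. If $v_i\le\tau$, no message earns positive utility and the truthful message earns zero. So FoR is DSIC.

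**Existence of optimal strategies.** By Lemma A.4, the ring may restrict itself to trimmed messages. Their bid vectors form a compact set, and they earn $V(p)$. The price is continuous in the bids: it is monotone, and raising every bid by at most $\delta$ raises it by at most $\delta$. The function $J$ is nondecreasing and right-continuous, so $V$ is upper semicontinuous.

The ring's utility is thus upper semicontinuous in its bids. By Fatou's lemma, so is its expectation over the non-colluders' values. Both attain their maxima. ∎

### B.6 Proof of Theorem 4.2

The Dvoretzky-Kiefer-Wolfowitz inequality (Massart, 1990) states that, for nonempty $T$,
$$\mathbb P\Big(\sup_s\big|D_T(s)-|T|(1-F(s))\big|>t\Big)\le2e^{-2t^2/|T|}.$$
Apply it to $M$ and $H$. With probability $1-O(m^{-4})$,
$$r+1\le D_M(p_0)\le r+1+2\sqrt{2m\log m}, \tag{10}$$
$$g(s)+\beta\le D_H(s)\le g(s)+\beta+2\sqrt{2h\log m}\quad\text{for all }s. \tag{11}$$
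We work on the event that (4), (10) and (11) hold and that $M,N,C$ are regular.

By (10), $\pi>p_0$. If everyone is truthful, (11) shows that the first constraint in (1) implies the second for $B(s)$. FoR then produces the VCG outcome, with $G=0$. This proves the claim for $C=\emptyset$. It also shows that an optimal strategy has $\mathbb EG\ge-O(m^{-3})$.

**Case 1: $p>\pi$.** We first show that $q^*=0$ almost surely.

An informed ring almost surely does at least as well as it would by bidding truthfully, so $G\ge0$. By (3), this requires $q=0$ and $S_C=0$, and hence $q^*=0$.

Suppose instead that $\beta\ge b$. After trimming, at most $D_N(\pi)+D_C(\pi)=r$ bids exceed $\pi$. At most $D_{N\setminus H}(\pi)+b$ of them are unflagged, and (11) gives
$$D_{N\setminus H}(\pi)+b+g(\pi)\le D_{N\setminus H}(\pi)+D_H(\pi)\le r.$$
Thus $\tilde p\le\pi<p$. Lemma A.4 gives $D_C(\tilde p)=0$, so again $q^*=0$.

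The ring therefore has no high value, and regularity implies $c\lesssim\log m$.

For every $s\in[p_0,p)$, the set $B(s)$ is infeasible. Since $g(s)\le D_{N\cap H}(s)+|C\cap H|$, failure of either constraint in (1) implies $D_N(s)+c>r$. Letting $s$ increase to $p$ gives $D_N(p)\ge r-c$. All these non-colluders win, and all of them would also win in VCG without collusion. So welfare, non-colluder value and revenue each fall short by at most $c=O(\log m)$.

**Case 2: $p\le\pi$.** We first show that all items are sold almost surely. Suppose $u>0$. Then $q<r-D_N(p)\le D_C(p)$.

If some flagged ring member is not a winner, it can be added to $W$ feasibly. Otherwise $|W\cap H|\ge D_H(p)\ge g(p)$, so any losing ring member can be added feasibly. Either way $J(p)>q$. Since $v_{q+1}^C>p$, the ring earns less than $V(p)$, contradicting Lemma A.4. Hence $u=0$.

Let $e=D_M(p)-r=n_M((p,\pi])$. Because $u=0$,
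$$j:=q^*-q=n_N((p,\pi])\le\min\{e,c\}.$$
By (10), $e\lesssim\sqrt{m\log m}$. Feasibility gives $D_{N\setminus H}(p)+g(p)\le r$, so (11) also gives
$$e\le D_{N\setminus H}(p)+b+D_H(p)-r\le b+\beta+2\sqrt{2h\log m}.$$

Regularity of $M$ gives $m(\pi-p)\lesssim e+\log m$, which proves the revenue bound. Every non-colluder with value above $\pi$ wins, which proves the bound on non-colluder value.

For welfare, note that $S_N\le j(\pi-p)$. Using (2), Lemma A.2 and $h\le c+a$,
$$\ell\lesssim\frac{j(e+\log m)}{c}\lesssim\frac{e^2}{c}+\log m\lesssim\frac{\min\{a\log m+(b+\beta)^2,\ m\log m\}}{c}+\log m .$$
Together with Case 1, this proves the second and third bounds in the minimum.

**The bound $c^3/m^2$.** This is trivial if $c>m/2$, so assume $c\le m/2$. In Case 2, regularity of $N$ and Lemma A.2 give
$$m(\pi-p)\lesssim j+\log m\lesssim\sqrt{cS_C}+\log m.$$
By (3) and the arithmetic-geometric mean inequality,
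$$G\le O\Big(\frac{c^3}{m^2}+\log m\Big)-\frac{S_C}{2}.$$
The same inequality holds in Case 1, where $G\le-S_C$. Since $\mathbb EG\ge-O(m^{-3})$, it follows that $\mathbb ES_C\lesssim c^3/m^2+\log m$.

Finally, in Case 2,
$$S_N\le j(\pi-p)\lesssim\frac{cS_C+\log^2m}{m}\lesssim S_C+1,$$
while in Case 1 the realized loss is $O(\log m)$. Thus $\mathbb E\ell\lesssim c^3/m^2+\log m$. ∎

### B.7 Proof of Corollary 5.1

By Proposition 4.1, FoR belongs to both settings. The upper bound is Theorem 4.2 with $\beta=b$. The lower bound is Theorem 3.2 when $\Psi\ge\log m$, and is trivial otherwise.

For any $x\ge0$,
$$\min\Big\{\frac{c^3}{m^2},\frac xc\Big\}\le\Big(\frac{c^3}{m^2}\Big)^{1/4}\Big(\frac xc\Big)^{3/4}=\frac{x^{3/4}}{\sqrt m}. \tag{12}$$

1. Combine Theorem 3.3 with Theorem 4.2 and (12) for $x=m\log m$.
2. Every compatible ring has $c\ge a$. Apply Theorem 4.2 with $\beta=0$.
3. Here $Q=m$, and the choice $c=h$ gives $\Psi\gtrsim m^{1/4}$. Apply Theorem 3.2.
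4. The upper bound is (12) with $x=Q$. For the lower bound, assume $Q\ge1$ and take $c=\lceil Q^{1/4}\sqrt m\rceil$ and $h=\max\{a,c\}$. Then $a\le h\le m-b$ and $h-a\le c\le h$. Both $c^3/m^2$ and $Q/c$ are $\Omega(Q^{3/4}/\sqrt m)$. ∎
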